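# A Bounded Global NTK at Every Delay: Self-Referential Bias Can Cancel the Curse of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazelden et al. (2026) factor the Global Empirical Neural Tangent Kernel (GeNTK) of a recurrent network as $\mathcal P\mathcal K\mathcal P^*$. They show that the core $\mathcal K$ discards adjoint components orthogonal to the network's own activity. We ask how strong this *self-referential bias* can be. A network with moderate weights that remembers an angle for $T$ steps must have a propagator $\mathcal P$ of norm at least of order $T/\log T$. For linear networks and ring attractors the GeNTK then grows at least like $T^2$, a form of the curse of memory. We show that this growth can be removed altogether. We construct one ungated RNN, with 418 cubic sigmoid units and every weight trainable, that solves the Memory-Pro task exactly at all delays and whose GeNTK is bounded independently of the delay. The adjoint of the memory never decays, but over each period it is orthogonal to every weight-site. Consequently, any weight error of size $\varepsilon$ causes a recall error of only $O(\varepsilon+T\varepsilon^2)$. With tanh units, $O(\log^2T)$ neurons give a GeNTK of polylogarithmic norm. Lower bounds show that a periodic memory needs a singular core to achieve this.

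## 1 Introduction

**Background and Motivation.** The GeNTK is the Gram operator of the Jacobian of all hidden activity with respect to the parameters. It describes how a step of gradient descent (GD) changes the hidden dynamics. Hazelden et al. (2026) split it into a propagator $\mathcal P$ and a core $\mathcal K$ built from the *weight-sites*, the variables that the weights multiply. In their analysis each factor is a possible obstacle to learning. An ill-conditioned propagator concentrates the spectrum, and a low-rank core suppresses error signals.

For memory tasks the first obstacle cannot be avoided, because holding a continuous variable requires a mode that does not decay. A weight change acts at every time step, so its effect should accumulate along that mode. Zucchet and Orvieto (2024) call the resulting sensitivity the *curse of memory*. In neuroscience it appears as the fine-tuning problem of continuous attractors.

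The factorization suggests a way out: the core might discard exactly what the propagator amplifies. This would have to happen for every stimulus and every weight, including weights that are currently zero.

**Theoretical Findings.** We show that it can happen. Our network reflects the stored angle at each step and hides it behind three rotating masks, which the network generates itself. A single synapse can be synchronized with at most two of the masks. The third mask and the reflections average its effect to zero.

- Proposition 1 shows that every solution with moderate weights has a large propagator.
- Propositions 2 and 3 give $T^2$ lower bounds on the GeNTK, for periodic memories with a nonsingular core and for piecewise-linear networks with few activation patterns.
- Theorem 1, the main result, gives an exact solution whose GeNTK is $O(1)$.
- Corollary 1 gives a delay-independent Hessian bound and a weight tolerance of order $T^{-1/2}$.
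- Theorem 2 extends the construction to tanh, with polylogarithmic losses.

## 2 Related Work

**The Global NTK and Critical Modes.** We use the factorization and the notion of self-referential bias from Hazelden et al. (2026). Pellegrino et al. (2023) earlier bounded weight gradients by the spectra of the activity and the adjoint. Hazelden and Shea-Brown (2026) show that a multiplier $+1$ with nonzero parameter forcing amplifies the GeNTK along a low-rank channel. Our example is consistent with that result. Its period map has a multiplier $+1$, but the forcing along it vanishes for all parameters at once.

**The Curse of Memory.** Zucchet and Orvieto (2024) prove that parameter sensitivity diverges with memory length in linear RNNs, and argue informally that the effect is general. The remedies they analyze are normalization, reparameterization and gating. We keep the plain parameterization, and the memory passes through trainable weights at every step. We know of no earlier exact analog memory of this kind with bounded sensitivity.

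**Fine-Tuning of Continuous Attractors.** Drift under weight errors is a classical problem (Seung, 1996). It can be countered by discretizing the stored value (Koulakov et al., 2002), by slow synapses or derivative feedback (Itskov et al., 2011; Lim and Goldman, 2013), or by multiplicative gates (Can and Krishnamurthy, 2021). Park et al. (2023) propose oscillatory attractors, whose neutral modes survive perturbation although their phases can drift. Ságodi et al. (2024) bound the error of a perturbed continuous attractor by $O(T\varepsilon)$. Our network has no term of order $T\varepsilon$.

**Echoes, Averaging and Masking.** The ingredients of the construction come from other fields. Cancelling a static error by flips is the spin echo (Hahn, 1950). Its extension to group averages is dynamical decoupling (Viola et al., 1999), which can also tolerate imperfect pulses (Viola and Knill, 2003). Splitting a mask into shares to defeat a limited number of probes comes from private circuits (Ishai et al., 2003). Averaging a perturbation against an adjoint is Malkin's method (see Hoppensteadt and Izhikevich, 1997). Our modules are ring networks (Ben-Yishai et al., 1995), switched by saturation as in Dubreuil et al. (2022). The new difficulty is that the controller belongs to the perturbed network, so weight errors can resonate with the control sequence.

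## 3 Standard Memories Amplify the GeNTK

### 3.1 The Model and the Task

**The Model.** We consider the RNN

$$
z_t=Wh_{t-1}+W_{\rm in}x_t+b,\qquad h_t=\phi(z_t)\in\mathbb R^n,\qquad y_t=W_{\rm out}h_t,
$$

for $t=1,\dots,T$, with a fixed initial state $h_0$. All entries of $\theta=[W,W_{\rm in},b]$ are trainable. The weight-site vector is $v_t=(h_{t-1},x_t,1)$, so that $z_t=\theta v_t$.

**The Memory-Pro Task.** Identify $\mathbb R^2$ with $\mathbb C$ and fix times $1\le t_{\rm stim}<t_{\rm go}\le T$. The stimulus is a uniform angle $s$. Two input channels carry $e^{is}$ for $t\le t_{\rm stim}$ and zero afterwards. The third carries a fixation signal $f_t$, equal to $1$ for $t<t_{\rm go}$ and $0$ afterwards. The target is

$$
y_t^*=(1-f_t)e^{is}.
$$

This is the task studied by Hazelden et al. (2026), without input noise and with only the two outputs that report the stimulus.

**The Operators.** Give trajectories the inner product that averages over $s$ and $t$. With $J=D_\theta h$, we have $\mathrm{GeNTK}=JJ^*$ and

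$$
\|\mathrm{GeNTK}\|\le\operatorname{tr}\mathrm{GeNTK}=\frac1T\sum_{t=1}^T\mathbb E_s\|D_\theta h_t(s)\|_F^2 .
$$

Put $D_t=\operatorname{diag}\phi'(z_t)$ and $A_t=D_tW$. The derivative with respect to one entry $\theta_{\mu\nu}$ satisfies

$$
\dot h_t=A_t\dot h_{t-1}+v_t(\nu)D_te_\mu,\qquad \dot h_0=0. \tag{1}
$$

The propagator is defined by $(\mathcal Pq)_t=A_t(\mathcal Pq)_{t-1}+q_t$, starting from zero. If $V$ has rows $v_t(s)^\top$ and $D$ collects the $D_t$, then (1) gives

$$
\mathrm{GeNTK}=\mathcal P\mathcal K\mathcal P^*,\qquad \mathcal K=D(VV^*\otimes I_n)D .
$$

For the rest of this section, take $t_{\rm stim}=1$ and $T/2\le t_{\rm go}\le3T/4$. The following lower bounds are elementary. They identify what a construction must avoid.

### 3.2 Every Solution Has a Large Propagator

> **Proposition 1 (Memory forces amplification by $\mathcal P$).** Let $\phi$ be $C^1$ with $|\phi'|\le1$, and suppose $|y_T(s)-e^{is}|\le1/2$ for all $s$. With $B=\max(1,\pi\|W_{\rm in}\|\|W_{\rm out}\|)$,
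> $$\|\mathcal P\|\ge\frac{T}{e\lceil\log(BT)\rceil}.$$

*Proof.* Since $|y_T(0)-y_T(\pi)|\ge1$, some $s$ has $|\partial_sy_T|\ge1/\pi$. On that trial, $\xi_t=\partial_sh_t$ satisfies $\xi_t=A_t\xi_{t-1}$ for $t\ge2$, and $\|\xi_T\|\ge\|\xi_1\|/B>0$.

Let $\mathcal P_s$ be the propagator of this trial and let $q=(\xi_1,0,\dots,0)$. Induction on $j$ gives $(\mathcal P_s^{j+1}q)_t=\binom{t+j-1}{j}\xi_t$. Hence, for $j\ge1$,

$$
\|\mathcal P_s\|^{j+1}\ge\frac{(T/j)^j}{B}\ge\frac{(T/j)^{j+1}}{BT}.
$$

Take $j=\lceil\log(BT)\rceil$. By continuity in $s$, $\|\mathcal P\|=\max_s\|\mathcal P_s\|$. ∎

### 3.3 A Nonsingular Core Transmits the Amplification

> **Proposition 2 (Self-referential bias is necessary).** Fix a network with $\phi\in C^1$, and integers $t_0,L\ge1$. Suppose that, for all $s$ in an interval and with the delay continued indefinitely:
>
> 1. $z_{t+L}(s)=z_t(s)$ for $t\ge t_0$, and $\partial_sz_{t_0}(s)\ne0$;
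> 2. the weight-sites $v_{t_0+1}(s),\dots,v_{t_0+L}(s)$ have a nonsingular Gram matrix.
>
> Then $\|\mathrm{GeNTK}\|\ge cT^2$ for some $c>0$ and all large $T$.

*Proof.* The map $z_{t_0}\mapsto z_{t_0+L}$ fixes the curve $z_{t_0}(s)$ pointwise, so its Jacobian $\Phi$ has eigenvalue $1$. Fix $s$ and a unit vector $a$ with $a^\top\Phi=a^\top$. By the second hypothesis there is a direction $\delta\theta$ with $\delta\theta\,v_{t_0+j}=0$ for $1\le j<L$ and $\delta\theta\,v_{t_0+L}=a$. In this direction,

$$
\dot z_{t_0+(m+1)L}=\Phi\dot z_{t_0+mL}+a,
$$

so $a^\top\dot z$ increases by $1$ in each period.

Since $\dot z_t=W\dot h_{t-1}+\delta\theta\,v_t$, we get $\|D_\theta h_t(s)\|_F\ge c(s)t$, with $c(s)>0$, for all large $t\equiv t_0-1\pmod L$ in the delay. Fatou's lemma gives $\liminf T^{-2}\operatorname{tr}\mathrm{GeNTK}>0$. The rank of the GeNTK is at most $n(n+4)$, which proves the claim. ∎

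**Remarks.** When $L=1$ the second hypothesis always holds, because $v_t$ contains the constant $1$. This case is the familiar sensitivity of a ring attractor. In general, a periodic memory can escape the bound only if its core is singular over a period.

### 3.4 Piecewise-Linear Networks Need Many Activation Patterns

> **Proposition 3 (Piecewise-linear lower bound).** Let $\phi$ be continuous and piecewise linear. Suppose the circle splits, up to endpoints, into $N$ arcs on each of which every preactivation $z_t(\mu)$ stays inside one open linear piece of $\phi$. If $\mathbb E_s|y_t-e^{is}|^2\le1/(4N^2)$ for all $t\ge t_{\rm go}$, then, for an absolute constant $c>0$,
> $$\|\mathrm{GeNTK}\|\ge\frac{cT^2}{N^2\|W\|_F^2\|W_{\rm out}\|^2}.$$

*Proof.* On each arc, the part of $y_t$ that depends on $s$ is homogeneous of degree $t-1$ in $W$. The derivative in the direction $\delta W=W$ is therefore $\dot y_t=(t-1)y_t+c_t$, with $c_t$ constant on each arc.

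On an arc of probability $m$, the variance of $e^{is}$ is $1-(\sin(\pi m)/\pi m)^2$. This is at least $m^2$, by the product formula for the sine. So the squared $L^2$ distance from $e^{is}$ to the functions constant on the arcs is at least $\sum m^3\ge N^{-2}$.

The triangle inequality gives $\|\dot y_t\|_{L^2}\ge(t-1)/(2N)$ for $t\ge t_{\rm go}$. Finally, $\frac1T\sum_t\|\dot y_t\|_{L^2}^2\le\|W_{\rm out}\|^2\|\mathrm{GeNTK}\|\|W\|_F^2$. ∎

The case $N=1$ covers linear RNNs and is a version of the known curse of memory.

## 4 A Fixed RNN Has Bounded GeNTK at Every Delay

These bounds point to a curved activation and a period longer than the width. We use the *cubic sigmoid*

$$
\phi(z)=\begin{cases}(12z-z^3)/16,&|z|\le2,\\ \operatorname{sign}z,&|z|\ge2,\end{cases}
$$

which is odd, nondecreasing and $C^1$.

> **Theorem 1 (Exact memory with bounded GeNTK).** There is a cubic sigmoid RNN with $418$ units and all parameters in $[-6,6]$, and an absolute constant $C$, with the following property. For all task timings with $t_{\rm go}\ge5$, all stimuli $s$ and all times $t$,
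> $$y_t(s)=y_t^*(s)\qquad\text{and}\qquad\|D_\theta h_t(s)\|_F^2\le C.$$
> In particular, $\|\mathrm{GeNTK}\|\le\operatorname{tr}\mathrm{GeNTK}\le C$ for every $T$.

The proof has four steps, given in Sections 4.1–4.4. We (1) build switchable modules that carry an angle, (2) connect them, (3) show that the adjoint of the memory is orthogonal to the weight-sites, and (4) bound the sensitivity.

**Illustration.** Suppose a weight error shifts a stored angle $u$ by $\varepsilon F(u)$ at each step. Reflecting the angle at each step cancels the mean of $F$. Adding a known mask that sweeps the circle averages out the other harmonics. However, a faulty synapse from the circuit that generates the mask could act at only one value of the mask, and so escape the average. We therefore split the mask among three clocks with coprime periods.

The construction has a module size $M$, a saturation strength $G$, and distinct primes $p_0,p_1,p_2\ge7$. For Theorem 1,

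$$
M=3,\qquad G=4,\qquad(p_0,p_1,p_2)=(7,11,13).
$$

### 4.1 Saturation Gives Exact Clocks and Switchable Rings

**Control Units.** For each $L\in\{2,3,p_0,p_1,p_2\}$, take a cycle of $L$ units with $z_t(j)=Gh_{t-1}(j-1)$, $j\in\mathbb Z_L$. Initialize unit $0$ at $+1$ and the others at $-1$. Then $h_t(j)=+1$ if $t\equiv j\pmod L$, and $h_t(j)=-1$ otherwise. Add one start unit, with bias $-G$, no incoming weights and initial value $+1$.

The indicator of each of the conditions

$$
t\equiv j\pmod L,\qquad t=1,\qquad t\ne1,\qquad f_t=0
$$

is now a linear function of $v_t$.

**Modules.** A module has $M$ units, labelled by the angles $\alpha\in\frac{2\pi}M\mathbb Z_M$ and initialized at $+1$. It is specified by a *source* $\zeta\in\mathbb C$ that is linear in $v_t$, an orthogonal map $Q$ of the plane, and a list of opening conditions. If $g_t$ is the number of these conditions that fail at time $t$, its preactivations and output are

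$$
z_t(\alpha)=\operatorname{Re}(e^{-i\alpha}Q\zeta)+Gg_t,\qquad \text{output}=\kappa\sum_\alpha e^{i\alpha}h_t(\alpha).
$$

Here

$$
\gamma(r)=\frac1\pi\int_0^{2\pi}\phi(r\cos\psi)\cos\psi\,d\psi,\qquad\kappa=\frac2{M\gamma(1)},\qquad R(r)=\frac{\gamma(r)}{\gamma(1)}.
$$

All sources below have modulus at most $1$. If $g_t\ge1$, the module is *closed*. Its preactivations are at least $3$, so its units equal $1$ and have zero derivative, and its output is $0$.

If $g_t=0$, the module is *open* and outputs $\Pi(Q\zeta)$, where

$$
\Pi(re^{iu}):=\kappa\sum_\alpha e^{i\alpha}\phi(r\cos(u-\alpha))=R(r)e^{iu}\qquad(0\le r\le2). \tag{2}
$$

To verify (2), note that the summand contains only the frequencies $0,\pm2,4$ in $\alpha$. None is a nonzero multiple of $3$, so the average over the three units equals the average over the circle. Direct calculation gives

$$
\kappa=\frac{128}{135},\qquad R(r)=\frac{16r-r^3}{15},\qquad\lambda:=R'(1)=\frac{13}{15}.
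$$

Thus $\Pi$ preserves angles and contracts nearby radii towards $1$. When $Q\zeta=e^{iu}$ we say that the module *holds* $u$. Its unit $\alpha$ then has activity

$$
w_\alpha(u):=\phi(\cos(u-\alpha)),
$$

a trigonometric polynomial of degree $3$.

### 4.2 Three Masks and an Echo Carry the Stimulus

Clock indices $k$ are taken modulo $3$. Define masks $m_k:\mathbb Z\to\mathbb R/2\pi\mathbb Z$ by

$$
m_k(t)=\frac{2\pi t}{p_k},\qquad m_k(t+1)=-m_k(t),\qquad m_k(t+2)=m_k(t)\qquad\text{for }t\equiv k\pmod 3.
$$

So $m_k(t)=-m_k(t-1)$ unless $t\equiv k\pmod3$. The network will store

$$
u_t=(-1)^ts+m_0(t)+m_1(t)+m_2(t). \tag{3}
$$

If $t\equiv k\pmod3$ and $t\equiv j\pmod{p_k}$, then $m_k(t-1)=2\pi(j-3)/p_k$, and

$$
u_t=\frac{2\pi(2j-3)}{p_k}-u_{t-1}. \tag{4}
$$

Each update therefore consults only one of the three prime clocks.

Group the modules into five *banks*, and let $\zeta_t^d$ be the sum of the outputs of bank $d$. Each of the banks $0,1,2,3$ has one module for every pair $(k,j)$ with $j\in\mathbb Z_{p_k}$. This module is open when $t\equiv k\pmod3$, $t\equiv j\pmod{p_k}$ and $t\ne1$.

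- **Bank 0 stores the angle.** Its module $(k,j)$ has source $\zeta^0_{t-1}$ and $Q\zeta=e^{2\pi i(2j-3)/p_k}\bar\zeta$. The bank also contains a loader, open only at $t=1$. The loader's source is the stimulus input, and its map is $Q\zeta=e^{i\sum_km_k(1)}\bar\zeta$.
- **Banks 1, 2 and 3 each remove one mask.** Module $(k,j)$ of bank $d$ has source $\zeta^{d-1}_{t-1}$ and $Q\zeta=e^{2\pi i(j-3)/p_k}\bar\zeta$.
- **Bank 4 removes the sign.** It has two modules with source $\zeta^3_{t-1}$. One is open when $f_t=0$ and $t$ is odd, and has $Q\zeta=\zeta$. The other is open when $f_t=0$ and $t$ is even, and has $Q\zeta=\bar\zeta$. The readout is $y_t=\zeta^4_t$.

Every preactivation is linear in $v_t$, so this is an RNN of the required form. With $S=p_0+p_1+p_2$, its width is

$$
n=M(4S+3)+S+6=418.
$$

Its parameters have absolute value at most $3G/2=6$.

By (2) and (4), bank 0 holds $u_t$ for every $t\ge1$. For $d=1,2,3$, bank $d$ outputs zero when $t\le d$. At later times, with $k=t\bmod3$, induction on $d$ shows that the banks hold the following angles.

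| Bank | Angle held at time $t$ |
|---|---|
| 1 | $u_t-m_k(t)$ |
| 2 | $(-1)^ts+m_{k+1}(t)$ |
| 3 | $(-1)^ts$ |

Indeed, each bank negates the angle it receives and adds $m_k(t-1)$. This deletes mask $k$ and advances the other masks to time $t$.

Since $t_{\rm go}\ge5$, it follows that $y_t=y_t^*$ at all times. Every preactivation stays at distance at least $1$ from the breakpoints $\pm2$.

### 4.3 The Memory Adjoint Is Orthogonal to Every Weight-Site

If $\mu$ is unit $\alpha$ of the module of bank 0 that is open at time $t$, put

$$
a_t(\mu)=(-1)^t\kappa\,w_\alpha'(u_t).
$$

For every other unit put $a_t(\mu)=0$. Section 4.4 shows that $a_t$ is the gradient of the stored stimulus with respect to $z_t$.

Let $\Lambda=6p_0p_1p_2$. A *steady block* is a set of $\Lambda$ consecutive times $t\ge6$, each of which satisfies $x_t=x_{t-1}$.

> **Lemma 1 (Complete self-referential bias).** For every stimulus and every steady block $I$,
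> $$\sum_{t\in I}a_tv_t^\top=0 .$$

*Proof.* Fix a unit $\mu$ of bank 0, with angle $\alpha$, and a site $\nu$. The loader is closed throughout $I$, so we may assume $\mu$ is not in it. We show that the sum of $a_t(\mu)v_t(\nu)$ vanishes on each class $t\equiv k\pmod3$.

By the Chinese remainder theorem, as $t$ ranges over this class in $I$, the tuple

$$
(\sigma,j_0,j_1,j_2)=\big((-1)^t,\ t\bmod p_0,\ t\bmod p_1,\ t\bmod p_2\big)
$$

takes every possible value once. Whether $\mu$ is open depends only on $j_k$.

If $j_l$ varies and the other coordinates are fixed, then $u_t$ runs through $p_l\ge7$ equally spaced angles, by (3). So every trigonometric polynomial $F$ of degree at most $6$ satisfies

$$
\sum_{j_l}F(u_t)=\frac{p_l}{2\pi}\int_0^{2\pi}F(u)\,du. \tag{5}
$$

*Case 1: $\nu$ is not a unit of bank 0 or bank 1.* We claim that $v_t(\nu)$ is independent of $j_l$ for some $l\ne k$.

- The inputs, the constant site and the start unit do not vary on $I$.
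- A clock unit depends on at most one of $j_0,j_1,j_2$.
- At time $t-1$, the open modules of banks 2 and 3 are determined by $j_{k-1}$. They hold $-\sigma s+m_k(t-1)$ and $-\sigma s$. None of this involves $j_{k+1}$.
- A unit of bank 4 depends only on $\sigma$.

Sum first over such a $j_l$. By (5), the result is a multiple of $\int_0^{2\pi}w_\alpha'=0$.

*Case 2: $\nu$ is unit $\alpha'$ of a module in bank 0 or bank 1.* Fix $j_k$ and $j_{k-1}$. This determines whether $\mu$ is open at time $t$ and whether $\nu$ is open at time $t-1$. By (4) and the table, the bank of $\nu$ holds $\beta-u_t$ at time $t-1$, where $\beta$ depends only on the bank and on $j_k,j_{k-1}$. Hence $v_t(\nu)$ is either $1$ or $w_{\alpha'}(\beta-u_t)$, and

$$
a_t(\mu)v_t(\nu)=\sigma F(u_t).
$$

Here $F$ has degree at most $6$ and does not depend on $\sigma$ or $j_{k+1}$. By (5), the sum over $j_{k+1}$ is $\sigma$ times a number independent of $\sigma$. The terms $\sigma=\pm1$ cancel. ∎

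### 4.4 The Sensitivity Stays Bounded

*Proof of Theorem 1.* It remains to bound the solution of (1) for each entry $\theta_{\mu\nu}$. The matrix $D_t$ vanishes on control units and closed modules. So $\dot h_t$ is supported on open modules, and the terms $Gg_t$ are unperturbed.

Write $\dot\zeta_t^0=(\dot r_t+i\dot u_t)e^{iu_t}$. The reflection $Q$ preserves the radial component and negates the tangential one. By (2), the derivative of $\Pi$ multiplies these components by $\lambda$ and $1$ respectively. If $\mu$ is unit $\alpha$ of the open module of bank 0, the forcing in (1) adds

$$
\kappa\,\phi'(\cos(u_t-\alpha))\,v_t(\nu)\,e^{i\alpha}
$$

to $\dot\zeta^0_t$. Its tangential component is $\kappa w_\alpha'(u_t)v_t(\nu)$. Otherwise it adds nothing. Since $|\phi'|\le1$ and $|v_t(\nu)|\le1$,

$$
|\dot r_t|\le\lambda|\dot r_{t-1}|+\kappa,\qquad(-1)^t\dot u_t=(-1)^{t-1}\dot u_{t-1}+a_t(\mu)v_t(\nu), \tag{6}
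$$

with $\dot r_0=\dot u_0=0$. The first relation gives $|\dot r_t|\le\kappa/(1-\lambda)$.

After time $1$ the input changes at most twice. So $\{1,\dots,t\}$ is a disjoint union of steady blocks and at most $7+3\Lambda\le4\Lambda$ other times. By Lemma 1 the blocks contribute nothing to $\dot u_t$, and each other time contributes at most $\kappa$. Hence $|\dot u_t|\le4\kappa\Lambda$.

For an open unit with source $\zeta$, the corresponding entry of $\dot h_t$ is at most $|\dot\zeta|+1$ in absolute value. Therefore $|\dot\zeta_t^d|\le\kappa M(|\dot\zeta_{t-1}^{d-1}|+1)$ for $d=1,\dots,4$. Since $\kappa M=2/\gamma(1)$ is a constant,

$$
\|\dot h_t\|_\infty=O(1+\kappa\Lambda), \tag{7}
$$

uniformly in $s$, $t$ and the task timings. Summing over units and parameters proves the theorem. ∎

**Interpretation.** The adjoint $a_t$ does not decay: by (2), $\langle a_t,\partial_sz_t\rangle=1$ at every time. Lemma 1 says that $V^*\otimes I_n$ nevertheless annihilates it on each steady block. The filter in Corollary 2 of Hazelden et al. (2026) therefore removes the whole effect of the delay, apart from boundary terms. Proposition 1 still gives $\|\mathcal P\|\gtrsim T/\log T$, while $\|\mathcal P\mathcal K\mathcal P^*\|=O(1)$.

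**Optimality.** In any differentiable exact solution, rotating the stimulus columns of $W_{\rm in}$ produces $\dot h_t=\partial_sh_t$. Thus $\|\mathrm{GeNTK}\|$ is at least the fraction of time spent responding, divided by $\|W_{\rm in}\|_F^2\|W_{\rm out}\|^2$. With the timings of Section 3, the order $O(1)$ is therefore the best possible for a fixed network.

## 5 The Cancellation Extends to Finite Errors and to Tanh Units

> **Corollary 1 (Curvature and weight tolerance).** For the network of Theorem 1 there is a constant $C$, independent of the task timings, such that:
>
> 1. the Hessian in $\theta$ of the loss $\frac1{2T}\sum_t\mathbb E_s|y_t-y_t^*|^2$ has norm at most $C$;
> 2. if $\theta$ is replaced by any $\theta+\Delta$ with $\|\Delta\|_F\le\varepsilon$, then $|y_t-y_t^*|\le C(\varepsilon+t\varepsilon^2)$ for all $s$ and $t$.

*Proof.* The residual is zero, so the Hessian is $J^*W_{\rm out}^\top W_{\rm out}J$, and part 1 follows from Theorem 1. For part 2 we apply Lemma 1 on each block, at the angle stored when that block begins. Appendix A.1 gives the details. ∎

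**Remarks.** By part 1, a single step size makes GD linearly stable at this solution for every delay. By part 2, a fixed recall accuracy requires weights accurate only to order $T^{-1/2}$. A drift of order $T\varepsilon$ would require order $T^{-1}$.

> **Theorem 2 (Tanh networks).** For every $T\ge5$ there is a tanh RNN with $O(\log^2T)$ units and parameters of size $O(\log T)$ such that, for all timings with $5\le t_{\rm go}\le T$, all $s$ and all $t\le T$,
> $$|y_t(s)-y_t^*(s)|\le\frac1T\qquad\text{and}\qquad\|D_\theta h_t(s)\|_F^2=O(\log^9T).$$
> In particular, $\operatorname{tr}\mathrm{GeNTK}=O(\log^9T)$.

*Proof.* Use the same construction with $M$, $G$ and the three primes of order $\log T$. Saturation, (2) and (5) then hold up to errors smaller than any prescribed power of $1/T$. Appendix A.2 shows that these errors are amplified only polynomially. ∎

## 6 Discussion

Self-referential bias can cancel all of the growth that an exact analog memory creates in the propagator. This limits what can be inferred from the factors of the GeNTK separately. A neutral mode, even one that carries the task variable, need not amplify the GeNTK. Conversely, Proposition 2 shows that a core of full rank over a period forces the amplification. A richer core is therefore not always better for conditioning.

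These are existence results. The period $\Lambda=6006$ makes the constants large, and we do not claim that GD finds these networks from a random initialization. The tanh network depends on the horizon. The cancellation applies to static weight errors, and does not cover noise that is redrawn at each step.

The main question left open concerns higher orders. We do not know whether, for each $K>2$, some fixed network achieves a recall error of $O(\varepsilon+T\varepsilon^K)$. Several faulty synapses can jointly observe all three clocks, so Lemma 1 does not extend directly.

## A Appendix

### A.1 Proof of Corollary 1, Part 2

Outputs are bounded, so we may assume that $\varepsilon$ is below a small absolute constant. All implied constants below are independent of $s$, $t$ and the timings.

**(1) The state stays near the ring.** Every site lies in $[-1,1]$, so $\Delta v_t=O(\varepsilon)$. We argue by induction on $t$. While all sources have modulus at most $3/2$, the control units and closed modules stay exactly saturated, and each open module outputs $\Pi(Q\zeta)+O(\varepsilon)$.

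Since $R(1)=1$ and $0<R'\le14/15$ near $1$, we get $|\zeta_t^0|=1+O(\varepsilon)$ uniformly in $t$. The four later banks then have outputs of modulus at most $1+O(\varepsilon)$. This closes the induction.

**(2) The stored angle moves slowly.** Define $s_t$ modulo $2\pi$ by

$$
\arg\zeta_t^0=(-1)^ts_t+m_0(t)+m_1(t)+m_2(t).
$$

The map $\Pi$ preserves arguments exactly, also off the unit circle. So only the term $\Delta v_t$ changes $s_t$. Hence $s_1=s+O(\varepsilon)$ and $s_t-s_{t-1}=O(\varepsilon)$.

**(3) The first-order drift cancels on each block.** Consider a steady block that begins at $t_0$. Its length is an absolute constant. By steps (1) and (2), throughout the block $h_{t-1}$ is within $O(\varepsilon)$ of the unperturbed state for the stimulus $s_{t_0}$. Taylor's theorem and the calculation leading to (6) give

$$
s_t-s_{t-1}=a_t^\top\Delta v_t+O(\varepsilon^2),
$$

where $a_t$ and the hidden part of $v_t$ are evaluated on that unperturbed trajectory.

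For the input sites, the proof of Lemma 1 uses only that they are constant on the block. The first-order terms therefore sum to zero, and the block changes $s_t$ by $O(\varepsilon^2)$.

At most $4\Lambda$ times lie outside the blocks. Hence $s_t-s=O(\varepsilon+t\varepsilon^2)$. Finally, $y_t=0$ before $t_{\rm go}$, and $y_t=e^{is_t}+O(\varepsilon)$ from then on. ∎

### A.2 Proof of Theorem 2

Let $\phi=\tanh$, and take $M=G=\ell\ge7$. By Bertrand's postulate there are three distinct primes $p_k\in(\ell,8\ell)$. The network of Section 4 then has width $n=O(\ell^2)$ and parameters of size $O(\ell)$. Also $\kappa=O(1/\ell)$ and $\Lambda=O(\ell^3)$. The constant $\lambda=\gamma'(1)/\gamma(1)$ lies in $(0,1)$, because $0<z^2\tanh'z<z\tanh z$ for $z\ne0$.

Below, $B\ge1$ denotes a bound polynomial in $\ell$, and $\eta$ denotes a bound of the form $Ce^{-c\ell}$. Both may be enlarged from one step to the next. We take $\ell=\lceil C_0\log T\rceil$, with $C_0$ so large that each of the finitely many expressions $B^{O(1)}T^{O(1)}\eta$ below is at most $1/T$.

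**(1) The averaging identities hold up to $\eta$.** Suppose $F$ is $2\pi$-periodic, and is analytic and bounded by $C_1$ on the strip $|\operatorname{Im}u|\le1/2$. Then its average over $N$ equally spaced points differs from its mean by at most $2C_1/(e^{N/2}-1)$ (Trefethen and Weideman, 2014).

On this strip $|\operatorname{Im}\cos u|\le\sinh(1/2)<\pi/2$, so $\tanh(\cos u)$ and $\tanh'(\cos u)$ are analytic and bounded. It follows that (2) and its derivative hold on the unit circle up to $\eta$. Likewise, (5) holds up to $\eta$ for the functions $F$ used in Lemma 1.

**(2) An ideal trajectory has bounded Jacobian products.** Define $\bar h_t$ by the description in Section 4. Control units equal $\pm1$ exactly, and closed modules equal $1$. An open module has activities $w_\alpha(u)$ at its prescribed angle $u$, or $0$ before the signal reaches it. Put $\bar v_t=(\bar h_{t-1},x_t,1)$.

Let $\bar D_t$ be diagonal, equal to $\phi'$ of the prescribed preactivation on open units and to zero elsewhere. Put $\bar A_t=\bar D_tW$. Step (1) and the exponential saturation of tanh give

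$$
\|\phi(\theta\bar v_t)-\bar h_t\|\le\eta,\qquad\|\operatorname{diag}\phi'(\theta\bar v_t)-\bar D_t\|\le\eta,\qquad|W_{\rm out}\bar h_t-y_t^*|\le\eta. \tag{8}
$$

After one factor $\bar A_t$, a vector is supported on open units. Later factors act on it only through the five bank outputs. The output of bank 0 is multiplied at each step by a matrix of norm at most $1+\eta$. The other outputs pass down a chain of length four. Therefore

$$
\|\bar A_t\cdots\bar A_{\tau+1}\|\le B\qquad(0\le\tau\le t\le T). \tag{9}
$$

**(3) The ideal sensitivity is small.** Fix $\mu,\nu$, and let $\bar q_0=0$ and

$$
\bar q_t=\bar A_t\bar q_{t-1}+\bar v_t(\nu)\bar D_te_\mu .
$$

By (9), $\|\bar q_t\|\le BT$. The argument of Section 4.4 now applies with two changes. Each step of (6) has an additional error of at most $BT\eta$. Each steady block contributes at most $\eta$ instead of zero.

These errors total $O(BT^2\eta)=O(1)$, so (7) holds for $\bar q_t$. Its entries are $O(\ell^2)$, and at most $5M$ of them are nonzero. Hence $\|\bar q_t\|^2=O(\ell^5)$.

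**(4) The true trajectory follows the ideal one.** Put $\delta_t=h_t-\bar h_t$, so $\delta_0=0$. By (8) and Taylor's theorem,

$$
\|\delta_t-\bar A_t\delta_{t-1}\|\le\eta+\eta\|\delta_{t-1}\|+B\|\delta_{t-1}\|^2 .
$$

We have $9B^3T^2\eta\le1$. If $\|\delta_\tau\|\le3BT\eta$ for all $\tau<t$, the right side is at most $3\eta$ at every step up to $t$. Then (9) gives $\|\delta_t\|\le3BT\eta$. By induction this holds for all $t\le T$, and (8) gives $|y_t-y_t^*|\le1/T$.

**(5) The true sensitivity follows the ideal one.** By step (4) and (8), the coefficients $A_t$ and $v_t(\nu)D_t$ in (1) are within $BT\eta$ of their ideal values. Let $E=\max_{t\le T}\|\dot h_t-\bar q_t\|$. Subtracting the two recursions and applying (9) gives

$$
E\le B^2T^2\eta\,\Big(E+\max_{t\le T}\|\bar q_t\|+1\Big).
$$

Hence $E\le1$, and $\|\dot h_t\|^2=O(\ell^5)$. Summing over the $n(n+4)=O(\ell^4)$ parameters gives $\|D_\theta h_t\|_F^2=O(\ell^9)$. ∎
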